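\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\title{Minimax Optimistic Non-stochastic Control\\ with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An optimistic controller uses untrusted forecasts, and its policy regret shrinks with their error. The guarantee of Mhaisen and Iosifidis is proved for linear costs, and its later extension to convex costs measures the error along the learner's own future trajectory. This paper determines the minimax policy regret, up to absolute constants, when the oracle forecasts convex cost functions and disturbances. One formula gives the dependence on the error at each lead time, the smoothness of the costs, and the stability margin $\delta$. For linear costs with error $\epsilon$, it improves the rate $\epsilon\delta^{-2}\sqrt T$ to the optimal $\epsilon\delta^{-3/2}\sqrt T$. Smooth convex costs add only a constant. For $l$-Lipschitz convex costs the rate becomes $\delta^{-3/2}\sqrt{l\epsilon T}$, and an oracle that is exact for $W$ slots leaves regret of order $l\delta^{-2}\sqrt{T/W}$. The controller, \texttt{OptAvg-C}, solves one convex program per slot.
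\end{abstract}

\section{Introduction}
In online Non-stochastic Control (NSC) \cite{agarwal}, a learner steers the system
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
for $T$ slots. At slot $t$ it sees $x_t\in\mathbb R^{d_x}$ and picks $u_t\in\mathbb R^{d_u}$. Only then does it learn the convex cost function $c_t$ and the disturbance $w_t$. Both are adversarial, with $\|w_t\|\le w$. Writing $z_t=(x_t,u_t)$, performance is measured by the \emph{policy regret}
\begin{equation}
\cR_T\doteq\sum_{t=1}^Tc_t(z_t)-\min_{M\in\cM}\sum_{t=1}^Tc_t(\bar z_t(M)),
\end{equation}
where $\bar z_t(M)$ is the trajectory that a fixed Disturbance Action Controller (DAC) with parameter $M$ would have produced. Before every action, an oracle of unknown quality supplies forecasts of the coming slots.

\subsection{Motivation}
Mhaisen and Iosifidis \cite{mi} gave the first optimistic guarantee for this problem. For linear costs and a forecast horizon $d$ of order $\delta^{-1}\log T$, their Theorem 1 states that
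\begin{equation}\label{eq:old}
\cR_T=\mathcal O(\mathcal S_T),\qquad
\mathcal S_T\doteq\sqrt{\sum_{t=1}^T\Big(\sum_{j=0}^d\sum_{i=j}^d\Delta^{(i)}_{t+j}\Big)^2},
\end{equation}
where $\Delta_t^{(i)}$ is the error in the predicted gradient of the cost of slot $t$ with respect to the parameter used $i$ slots earlier. Two issues remain. \textbf{First}, the gradient of a nonlinear cost depends on actions that the learner has not yet taken. Linearization therefore yields errors that need not vanish when the cost functions are forecast perfectly. \textbf{Second}, forecasts deteriorate with lead time and are revised as the slot approaches. The bound \eqref{eq:old} does not say what an error at a given lead must cost.

This leads to the question: \textit{what is the best policy regret attainable for convex costs, given the accuracy of the oracle at each lead time?}

\subsection{Contributions}
We answer this question up to absolute constants. Theorem \ref{thm:upper} gives a regret bound for convex costs, and a bound for linear costs that strengthens \eqref{eq:old}. Theorem \ref{thm:minimax} gives a matching lower bound against all controllers, including randomized ones that do not use DAC actions. Theorem \ref{thm:adapt} chooses the only tuning parameter online.

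The controller plays a weighted average of its last $n$ plans. We split each convex cost exactly into one term per plan, minus a nonnegative remainder. That remainder pays for the learner's ignorance of its own future actions. Sec.~\ref{sec:rel} reviews earlier work, Sec.~\ref{sec:pre} fixes the model, Sec.~\ref{sec:main} contains the results and proofs, and Sec.~\ref{sec:ex} evaluates the rate in three scenarios.

\section{Related Work}\label{sec:rel}
The $\mathcal O(\sqrt T)$ guarantee for NSC is due to \cite{agarwal}. Without predictions, tight dependence on memory is studied in \cite{kumar}, and \cite{asgari} shows that the minimax regret of scalar storage control grows with the power $3/2$ of the mixing time. Lower bounds with switching costs appear in \cite{zhao}. These results do not involve forecast errors.

The closest work is \cite{mi}, which regroups linear costs by decision and applies optimistic learning \cite{rs} with delay \cite{flaspohler}. We borrow its forward costs. Abdullah et al.\ added constraints \cite{abd1}, and then dynamic regret and non-separable losses \cite{abd2}. With memory $m$, the bound of \cite{abd2} scales as $(m+1)^{3/2}$ times the root of the summed squared gradient errors. Those gradients are evaluated at the realized decisions, including later ones. We treat only static regret without such constraints, but our errors are properties of the oracle alone and our rates are tight.

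Predictive control has regret guarantees for quadratic costs \cite{yu} and under perturbation bounds for the planning problem \cite{lin22}. The predictive DAC of \cite{jiang} has a dynamic regret bound for smooth, strongly convex costs, i.i.d.\ disturbances and exact gradients of the predicted losses. We need neither strong convexity nor a noise model.

Several of our tools are known. Averaging overlapping plans is the idea of averaging fixed horizon control \cite{lin12,chen15}, and \cite{chen16} trades commitment against forecast noise. Interleaving learners to handle delay goes back to \cite{wo}. Optimal optimistic bounds under delay were obtained in \cite{hsieh}, and an optimistic update with several anchors appears in \cite{esposito}. Cancelling gradient variation with negative Bregman terms is used in \cite{yan}, and treating a nonsmooth function as approximately smooth follows \cite{nesterov}. Random signs held over blocks are a standard lower bound device. To our knowledge, the decomposition in Lemma \ref{lem:split} and the resulting minimax formula are new.

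\section{Preliminaries}\label{sec:pre}
\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A linear map $\Phi$ has operator norm $\|\Phi\|_{\rm op}$ and adjoint $\Phi^*$. We write $(y)_+=\max\{y,0\}$ and $\cH=\{1,2,4,\dots\}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. In all sums, the index $t$ is restricted to $1\le t\le T$.

\textbf{DAC policy class.} As in \cite{mi}, the action is $u_t=M_t\overline w_{t-1}$, where $\overline w_{t-1}=(w_{t-1},\dots,w_{t-p})$, $w_\tau=0$ for $\tau\le0$, and $M_t\in\cM\doteq\{M:\|M\|\le\kappa_M\}$.
\begin{assumption}\label{as:1}
$\|A\|_{\rm op}\le\rho\doteq1-\delta$ with $\delta\in(0,1/2]$, and $\|B\|\le\kappa_B$.
\end{assumption}
A larger margin can always be replaced by $1/2$. Set $N\doteq\lceil1/\delta\rceil$, so that $\rho^{N-1}\ge1/4$ and $\rho^N\ge1/8$. Unrolling \eqref{eq:lti} gives
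\begin{equation}\label{eq:unroll}
z_t=\bar z_t(0)+\sum_{\tau=1}^t\Phi_{t,\tau}M_\tau,\qquad
\bar z_t(M)=\bar z_t(0)+\sum_{\tau=1}^t\Phi_{t,\tau}M,
\end{equation}
where $\Phi_{t,t}M=(0,M\overline w_{t-1})$ and $\Phi_{t,\tau}M=(A^{t-\tau-1}BM\overline w_{\tau-1},0)$ for $\tau<t$. Hence
\[
\|\Phi_{t,\tau}\|_{\rm op}\le\gamma\rho^{t-\tau},\qquad\gamma\doteq\sqrt p\,w\max\{1,\kappa_B/\rho\}.
\]
The scale of the problem is $\Gamma\doteq\gamma\kappa_M$.

\textbf{Cost functions.} Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing.
\begin{assumption}\label{as:2}
Each $c_t$ is convex and differentiable, and $\|\nabla c_t(z)-\nabla c_t(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$.
\end{assumption}
Linear costs have $\omega\equiv0$, $L$-smooth costs have $\omega(r)=Lr$, and $l$-Lipschitz costs have $\omega\equiv2l$.\footnote{Nondifferentiable Lipschitz costs and forecasts can be convolved with a common smooth kernel of arbitrarily small radius. This changes the regret arbitrarily little and does not increase the Lipschitz constant of their difference.} Define the stationary cost and its partial gradients by
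\[
\bar c_t(M)\doteq c_t(\bar z_t(M)),\qquad G_{t,\tau}(M)\doteq\Phi_{t,\tau}^*\nabla c_t(\bar z_t(M)),
\]
so that $\nabla\bar c_t=\sum_{\tau=1}^tG_{t,\tau}$.

\textbf{Predictions.} At the start of slot $\sigma$, the oracle outputs a convex differentiable $c_{t|\sigma}$ and a vector $w_{t|\sigma}$ for each $t\ge\sigma$. An oracle with a finite horizon outputs zero beyond it. Using these forecasts and the observed disturbances in the definitions above gives $\bar c_{t|\sigma}$ and $G_{t,\tau|\sigma}$. For $\sigma<1$, these symbols denote the forecasts of slot $1$. The errors at lead $k\ge0$ are
\begin{equation}
e_{t,k}\doteq\max_{1\le\tau\le t}\ \max_{M\in\cM}\frac{\|G_{t,\tau}(M)-G_{t,\tau|t-k}(M)\|}{\gamma\rho^{t-\tau}},\qquad E_k\doteq\sum_te_{t,k}^2 .
\end{equation}
They do not involve the learner's decisions, and they vanish for exact forecasts. If only the costs are misforecast, then $e_{t,k}\le\sup_z\|\nabla c_t(z)-\nabla c_{t|t-k}(z)\|$.

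An \emph{error profile} is a bounded sequence $0\le\epsilon_0\le\epsilon_1\le\cdots$. An instance \emph{meets} the profile if $E_k\le T\epsilon_k^2$ for all $k$. Our rates are built from
\begin{equation}\label{eq:PQ}
\bar\epsilon_n\doteq\delta\sum_{k\ge0}\rho^k\epsilon_{n+k},\qquad
P_n\doteq\frac{\Gamma\bar\epsilon_n\sqrt{nT}}{\delta},\qquad
r_n\doteq\frac{\Gamma}{\delta^2\sqrt{nT}},\qquad
Q_n\doteq Tr_n\,\omega(r_n).
\end{equation}
The sequence $P_n$ is nondecreasing. Since $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing, $Q_n$ is nonincreasing and
\begin{equation}\label{eq:Qdouble}
Q_n/2\le Q_{2n}\le Q_n/\sqrt2 .
\end{equation}

\section{Online Control with Averaged Optimistic Plans}\label{sec:main}
Fix a window length $n\ge1$. Define two probability distributions on the integers:
\[
a_j\doteq\frac2{n+1}\sin^2\frac{\pi(j+1)}{n+1}\quad(0\le j<n),\qquad b_j\doteq\delta\sum_{i\ge0}\rho^ia_{j-i},
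\]
with $a_j=0$ for other $j$. The controller computes \emph{plans} $\Theta_s\in\cM$ for $2-n\le s\le T$ and uses
\begin{equation}\label{eq:avg}
M_t=\sum_sa_{t-s}\Theta_s .
\end{equation}
We set $\Theta_s=0$ for $s\le1-n$. Let $q_t\doteq\nabla c_t(z_t)$. For $s\le t$, the share of plan $s$ in the cost of slot $t$, and its forecast, are
\begin{align*}
f_{t,s}(M)&\doteq b_{t-s}\bar c_t(M)+\dtp{q_t}{K_{t,s}M},\qquad K_{t,s}\doteq\sum_{\tau=1}^t(a_{\tau-s}-b_{t-s})\Phi_{t,\tau},\\
f_{t,s|\sigma}(M)&\doteq b_{t-s}\bar c_{t|\sigma}(M)+\sum_{\tau=1}^t(a_{\tau-s}-b_{t-s})\dtp{G_{t,\tau|\sigma}(\Theta_{s-1})}{M}.
\end{align*}
The forecast replaces the unknown $q_t$ by a gradient along the trajectory of the previous plan. The \emph{forward cost} of plan $s$, and its estimate at slot $\sigma\ge s$, are the convex functions
\[
F_s\doteq\sum_{t\ge s}f_{t,s},\qquad F_{s|\sigma}\doteq\sum_{s\le t<\sigma}f_{t,s}+\sum_{t\ge\sigma}f_{t,s|\sigma}.
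\]
Put $H_s\doteq\nabla F_s(\Theta_s)$. The \emph{hint} $H_{s|\sigma}\doteq\nabla F_{s|\sigma}(\Theta_s)$ is available at slot $\sigma$, and equals $H_s$ once $\sigma>T$.

Each hint is revised at the ages $h\in\cH$. A revision moves an anchor $Y$ and raises its weight $\lambda$:
\begin{equation}\label{eq:anchor}
\Xi_{s,h}\doteq H_{s|s+h}-H_{s|s+\lfloor h/2\rfloor},\qquad
\lambda_{s+h,h}\doteq\sqrt{\lambda_{s,h}^2+\frac{\|\Xi_{s,h}\|^2}{\kappa_M^2}},\qquad
Y_{s+h,h}\doteq\mathrm{Proj}_{\cM}\Big(\Theta_s-\frac{\Xi_{s,h}}{\lambda_{s+h,h}}\Big).
\end{equation}
Here $0/0=0$, and $\lambda_{s,h}=0$, $Y_{s,h}=0$ whenever $s-h<2-n$. With a fixed rule for ties, the plan is
\begin{equation}\label{eq:update}
\Theta_s\in\argmin_{M\in\cM}\Big\{F_{s|s}(M)+\sum_{h\in\cH}\frac{\lambda_{s,h}}2\|M-Y_{s,h}\|^2\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{OptAvg-C}}
\begin{algorithmic}[1]
\REQUIRE $(A,B)$, $\delta$, $\kappa_M$, $p$, horizon $T$, window $n$.
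\FOR{$s=2-n,\dots,T$ (steps with $s<1$ run at the start of slot $1$)}
\STATE Read the forecasts of slot $\max\{s,1\}$
\STATE For each $h\in\cH$ with $s-h\ge2-n$, obtain $\lambda_{s,h}$ and $Y_{s,h}$ from \eqref{eq:anchor}
\STATE Compute $\Theta_s$ from \eqref{eq:update}
\STATE If $s\ge1$, play $u_s=M_s\overline w_{s-1}$ with $M_s$ from \eqref{eq:avg}, then observe $c_s$ and $w_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $\omega$ nor a bound on the errors. Its guarantee holds for every realized sequence.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold.

(a) For every $n\ge N$, \texttt{OptAvg-C} satisfies
\begin{equation}\label{eq:main}
\cR_T\le C\Big(\frac{\Gamma}{\delta\sqrt n}\sum_{k\ge0}\rho^{(k-n)_+}\sqrt{E_k}+Q_n\Big).
\end{equation}
In particular, $\cR_T\le C(P_n+Q_n)$ for every profile that the instance meets.

(b) If the costs and their forecasts are linear, \texttt{OptAvg-C} with $n=1$ needs no disturbance forecasts and satisfies
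\begin{equation}\label{eq:linear}
\cR_T\le8\kappa_M\sum_{h\in\{0\}\cup\cH}\sqrt{\max\{h,1\}\sum_{s=1}^T\Big\|\sum_{t\ge s+h}\big(G_{t,s}-G_{t,s|s+h}\big)\Big\|^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:minimax}
Fix $\delta,w,\kappa_M,\omega$ and a profile with $\epsilon_k=\epsilon_W$ for all $k\ge W$. Let $T\ge20\max\{W,N\}$ and
\begin{equation}\label{eq:rate}
\cR_T^\star\doteq\min\Big\{\frac{\Gamma\epsilon_WT}{\delta},\ \inf_{n\ge N}(P_n+Q_n)\Big\}.
\end{equation}
Call an instance admissible if it satisfies Assumption \ref{as:2} and meets the profile.

(a) For every system satisfying Assumption \ref{as:1}, a deterministic controller has $\cR_T\le C\cR_T^\star$ on all admissible instances.

(b) For $p=\kappa_B=1$, there is such a system, with $d_u=1$ and $d_x=W+3N+1$, on which every controller has $\mathbb E\cR_T\ge c\cR_T^\star$ for some admissible instance fixed in advance. The controller may be randomized and its actions are unrestricted.
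\end{theorem}

\textbf{Discussion.}
\underline{\textit{The role of the window}}: a longer window makes the policy move slowly, which reduces the curvature term $Q_n$. It also commits the controller to older forecasts, which raises the prediction term $P_n$. By Theorem \ref{thm:minimax}, no controller escapes this trade-off. The first term in \eqref{eq:rate} corresponds to committing once, at slot $1$.

\underline{\textit{Comparison with \eqref{eq:old}}}: the notation of \cite{mi} omits the issue time of a forecast, so let $\Delta_t^{(i)}$ bound $\|G_{t,t-i}-G_{t,t-i|\sigma}\|$ for $t-i\le\sigma\le t$, and let it be zero unless $i<t\le T$. For bounded coefficients and $\rho^d=\mathcal O(1/T)$, the levels $i>d$ contribute $o(1)$ to \eqref{eq:linear}. The remaining levels contribute at most
\[
8\kappa_M\Big(Z_0+\sum_{h\in\cH}\sqrt hZ_h\Big),\qquad Z_h^2\doteq\sum_s\Big(\sum_{i=h}^d\Delta_{s+i}^{(i)}\Big)^2 .
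\]
The inner double sum in \eqref{eq:old} equals $\sum_{h=0}^d\sum_{i=h}^d\Delta^{(i)}_{t-h+i}$, so $\sum_{h=0}^dZ_h^2\le\mathcal S_T^2$. Since $Z_h$ is nonincreasing, $hZ_h^2\le2\sum_{h/2<j\le h}Z_j^2$. Cauchy--Schwarz then bounds the contribution by $C\kappa_M\sqrt{\log(d+2)}\,\mathcal S_T$. The explicit bound behind \eqref{eq:old} also contains a maximum over sums of $d$ consecutive errors, which can be of order $\sqrt d\,\mathcal S_T$. Thus \eqref{eq:linear} recovers \eqref{eq:old} with a smaller worst-case factor in $d$.

For steady errors $\Delta_t^{(i)}=\Delta^{(i)}$ the gain is polynomial: $\sqrt T\sum_i(i+1)\Delta^{(i)}$ is replaced by $\sqrt T\sum_i\sqrt{i+1}\,\Delta^{(i)}$. When $\Delta^{(i)}\propto\rho^i$, this saves a factor $\delta^{-1/2}$.

The next three subsections prove Theorem \ref{thm:upper}. The last two give the lower bound and the online choice of $n$.

\subsection{Convex NSC separates across plans}
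Write $q_{t,s}\doteq\nabla c_t(\bar z_t(\Theta_s))$ and $V\doteq\sum_t\sum_{s\le t}b_{t-s}\|q_t-q_{t,s}\|^2$. All sums over $s\le t$ converge geometrically.

\begin{lemma}\label{lem:split}
Let $M^\star$ be the best parameter in hindsight. For every $r>0$ with $\omega(r)>0$,
\[
\cR_T\le\sum_{s\le T}\dtp{H_s}{\Theta_s-M^\star}-\frac{rV}{4\omega(r)}+\frac{Tr\omega(r)}2 .
\]
If $\omega(r)=0$, then $V=0$ and the bound holds without the last two terms.
\end{lemma}
\begin{proof}
Both $a$ and $b$ sum to one. With \eqref{eq:unroll} and \eqref{eq:avg}, this gives
\[
\sum_{s\le t}K_{t,s}=0,\qquad\sum_{s\le t}K_{t,s}\Theta_s=z_t-\sum_{s\le t}b_{t-s}\bar z_t(\Theta_s).
\]
Let $D_{t,s}\doteq\bar c_t(\Theta_s)-c_t(z_t)-\dtp{q_t}{\bar z_t(\Theta_s)-z_t}\ge0$. It follows that
\[
\sum_{s\le t}f_{t,s}(M^\star)=\bar c_t(M^\star),\qquad\sum_{s\le t}f_{t,s}(\Theta_s)=c_t(z_t)+\sum_{s\le t}b_{t-s}D_{t,s}.
\]
Summing over $t$ and using the convexity of $F_s$,
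\begin{equation}\label{eq:slack}
\cR_T\le\sum_{s\le T}\dtp{H_s}{\Theta_s-M^\star}-\sum_t\sum_{s\le t}b_{t-s}D_{t,s}.
\end{equation}
Concavity and monotonicity give $\omega(r')\le\omega(r)(1+r'/r)$ for all $r'\ge0$. If $\omega(r)=0$, the gradients are constant and we are done. Otherwise, for $z'=\bar z_t(\Theta_s)$ and any vector $y$,
\[
c_t(z_t)+\dtp{q_t}{z'+y-z_t}\le c_t(z'+y)\le c_t(z')+\dtp{q_{t,s}}{y}+\omega(r)\Big(\|y\|+\frac{\|y\|^2}{2r}\Big).
\]
Use $\|y\|\le r/2+\|y\|^2/(2r)$ and take $y=r(q_t-q_{t,s})/(2\omega(r))$. This yields
\[
D_{t,s}\ge\frac{r}{4\omega(r)}\|q_t-q_{t,s}\|^2-\frac{r\omega(r)}2,
\]
which we substitute in \eqref{eq:slack}.
\end{proof}

\subsection{A revision costs the square root of its age}
For $h\ge0$, let $X_h\doteq\big(\sum_{s=2-n}^T\|H_s-H_{s|s+h}\|^2\big)^{1/2}$ be the error left in the hints at age $h$.

\begin{lemma}\label{lem:anchor}
For every $M\in\cM$,
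\[
\sum_{s=2-n}^T\dtp{H_s}{\Theta_s-M}\le8\kappa_M\Big(X_0+\sum_{h\in\cH}\sqrt hX_h\Big).
\]
\end{lemma}
\begin{proof}
For the analysis, apply \eqref{eq:anchor} also when $s+h>T$. We have $H_s=H_{s|s}+\sum_{h\in\cH}\Xi_{s,h}$, with finitely many nonzero terms. The optimality condition of \eqref{eq:update} gives
\[
\dtp{H_{s|s}}{\Theta_s-M}\le\sum_h\lambda_{s,h}\dtp{\Theta_s-Y_{s,h}}{M-\Theta_s}\le\sum_h\frac{\lambda_{s,h}}2\big(\|M-Y_{s,h}\|^2-\|M-\Theta_s\|^2\big).
\]
Since the projection is nonexpansive,
\[
\dtp{\Xi_{s,h}}{\Theta_s-M}\le\frac{\lambda_{s+h,h}}2\big(\|M-\Theta_s\|^2-\|M-Y_{s+h,h}\|^2\big)+\frac{\|\Xi_{s,h}\|^2}{2\lambda_{s+h,h}} .
\]
Fix $h$ and sum its terms in these two bounds over one residue class of $s$ modulo $h$. Let $\Sigma$ be the sum of $\|\Xi_{s,h}\|^2$ over the class. The anchor terms telescope to at most zero, because the first weight is zero. What remains is
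\[
\sum_s\frac{\lambda_{s+h,h}-\lambda_{s,h}}2\|M-\Theta_s\|^2+\sum_s\frac{\|\Xi_{s,h}\|^2}{2\lambda_{s+h,h}}\le2\kappa_M\sqrt\Sigma+\kappa_M\sqrt\Sigma .
\]
Here we used $\|M-\Theta_s\|\le2\kappa_M$ and $\sum_iy_i/\sqrt{y_1+\dots+y_i}\le2\sqrt{\sum_iy_i}$ for $y_i\ge0$. By Cauchy--Schwarz, the $h$ classes together contribute at most
\[
3\kappa_M\Big(h\sum_s\|\Xi_{s,h}\|^2\Big)^{1/2}\le3\kappa_M\sqrt h\,(X_h+X_{\lfloor h/2\rfloor}).
\]
Sum over $h\in\cH$ and use $3(1+\sqrt2)<8$.
\end{proof}

\subsection{A smooth window makes the coupling small}
Let $n\ge N$ and $v_j\doteq\rho^{(j-n)_+}$. For $j,k\ge0$,
\begin{equation}\label{eq:v}
v_{j+k}\le v_jv_k,\qquad\sum_{k\ge0}v_k=n+\frac1\delta\le2n,\qquad1+\sum_{h\in\cH}\sqrt{hv_h}\le9\sqrt n .
\end{equation}
For the last bound, the terms with $h\le n$ sum to at most $3.5\sqrt n$. For $h>n$ we have $v_h\le e^{1-h/n}\le1.5(n/h)^2$, so those terms sum to at most $4.2\sqrt n$.

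\begin{lemma}\label{lem:window}
For $j=t-s\ge0$, we have $b_j\le2v_j/n$, $b_j\le2b_{j+1}$, and
\[
\|K_{t,s}\|_{\rm op}^2\le\frac{320\gamma^2}{n^3\delta^4}\,b_jv_j .
\]
\end{lemma}
\begin{proof}
The first claim holds because $a_i\le2/n$ and $a_i=0$ for $i\ge n$. The second follows from $b_{j+1}\ge\rho b_j$. For the third, define
\[
\chi_j\doteq\sum_{i,i'\ge0}\rho^{i+i'}\big(\sqrt{a_{j-i}}-\sqrt{a_{j-i'}}\big)^2 .
\]
By the definition of $b_j$ and Cauchy--Schwarz,
\[
\|K_{t,s}\|_{\rm op}\le\gamma\delta\sum_{i,i'\ge0}\rho^{i+i'}|a_{j-i}-a_{j-i'}|
\le\gamma\delta\sqrt{\chi_j}\Big(\sum_{i,i'\ge0}2\rho^{i+i'}(a_{j-i}+a_{j-i'})\Big)^{1/2}=2\gamma\sqrt{b_j\chi_j}.
\]
The sequence $\sqrt{a_i}$ is Lipschitz on $\mathbb Z$ with squared constant $\Lambda\doteq2\pi^2/(n+1)^3\le20/n^3$. Also $\sum_ii^2\rho^i\le2/\delta^3$. For $j\le n$, this gives
\[
\chi_j\le\Lambda\sum_{i,i'}\rho^{i+i'}(i^2+i'^2)\le4\Lambda/\delta^4.
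\]
For $j>n$, we have $a_{j-i}\le\Lambda(i-j+n)_+^2$, and hence $\chi_j\le\frac2\delta\sum_i\rho^ia_{j-i}\le4\Lambda\rho^{j-n}/\delta^4$. In both cases $\chi_j\le80v_j/(n^3\delta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Fix $s\ge2-n$ and $h\ge0$. The difference $H_s-H_{s|s+h}$ is the sum of $\nabla(f_{t,s}-f_{t,s|s+h})(\Theta_s)$ over $t=s+j$ with $j\ge h$. Each summand equals
\[
K_{t,s}^*(q_t-q_{t,s-1})+\sum_{\tau=1}^t\Big[b_j\,(G_{t,\tau}-G_{t,\tau|s+h})(\Theta_s)+(a_{\tau-s}-b_j)\,(G_{t,\tau}-G_{t,\tau|s+h})(\Theta_{s-1})\Big].
\]
The sum over $\tau$ has norm at most $\gamma e_{t,j-h}\sum_\tau\rho^{t-\tau}(2b_j+a_{\tau-s})\le3\gamma b_je_{t,j-h}/\delta$. By Minkowski's inequality, Lemma \ref{lem:window} and \eqref{eq:v}, these terms contribute to $X_h$ at most
\[
\frac{3\gamma}\delta\sum_{k\ge0}b_{k+h}\sqrt{E_k}\le\frac{6\gamma v_h}{\delta n}\,\mathcal E,\qquad\mathcal E\doteq\sum_{k\ge0}v_k\sqrt{E_k}.
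\]
For the other terms, Lemma \ref{lem:window} and Cauchy--Schwarz give
\[
\Big\|\sum_{t\ge s+h}K_{t,s}^*(q_t-q_{t,s-1})\Big\|^2\le\frac{640\gamma^2}{n^3\delta^4}\Big(\sum_{j\ge h}v_j\Big)\sum_{t\ge s}b_{t-s+1}\|q_t-q_{t,s-1}\|^2 .
\]
Here $\sum_{j\ge h}v_j\le2nv_h$, and the last factor sums over $s$ to at most $V$. Since $v_h\le\sqrt{v_h}$, we obtain
\begin{equation}\label{eq:Xh}
X_h\le\sqrt{v_h}\Big(\frac{6\gamma}{\delta n}\mathcal E+\frac{36\gamma}{\delta^2n}\sqrt V\Big).
\end{equation}

Next consider $s\le1-n$. Then $\Theta_s=0$ and $K_{t,s}=-b_{t-s}\sum_\tau\Phi_{t,\tau}$, so $H_s=\sum_tK_{t,s}^*(q_t-q_{t,s})$. At most $(j-n+1)_+$ such pairs $(t,s)$ have $t-s=j$, and $\sum_{j\ge n}(j-n+1)v_j=\delta^{-2}\le n^2$. Lemma \ref{lem:window} and Cauchy--Schwarz yield
\[
\sum_{s\le1-n}\dtp{H_s}{\Theta_s-M^\star}\le\kappa_M\sum_{s\le1-n}\|H_s\|\le\frac{18\Gamma}{\delta^2\sqrt n}\sqrt V .
\]
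Combine this with Lemma \ref{lem:split} at $r=r_n$, Lemma \ref{lem:anchor}, \eqref{eq:v} and \eqref{eq:Xh}:
\[
\cR_T\le\frac{432\Gamma}{\delta\sqrt n}\mathcal E+2610\,r_n\sqrt{TV}-\frac{r_nV}{4\omega(r_n)}+\frac{Q_n}2 .
\]
Maximizing over $V\ge0$ bounds the two middle terms by $2610^2Q_n$. If $\omega(r_n)=0$, only the first term is present. This proves \eqref{eq:main}. For a profile, $\mathcal E\le\sqrt T(n\epsilon_n+\bar\epsilon_n/\delta)\le2n\bar\epsilon_n\sqrt T$, which gives the second claim.

(b) Now $a_0=1$ and $M_s=\Theta_s$, and the partial gradients do not depend on $M$. The terms with $b$ cancel, leaving $\nabla f_{t,s}=G_{t,s}$ and $\nabla f_{t,s|\sigma}=G_{t,s|\sigma}$. The only disturbances in these matrices are $\overline w_{s-1}$, which is known at slot $s$. By \eqref{eq:unroll}, $\cR_T=\sum_{s=1}^T\dtp{H_s}{M_s-M^\star}$, and Lemma \ref{lem:anchor} gives \eqref{eq:linear}.
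\end{proof}

\subsection{No controller does better}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) Theorem \ref{thm:upper} gives the second term in \eqref{eq:rate}. For the first, play a minimizer of $\sum_t\bar c_{t|1}$ throughout. The function $\sum_t(\bar c_t-\bar c_{t|1})$ is Lipschitz on $\cM$ with constant $\gamma\delta^{-1}\sum_te_{t,T}\le\gamma\epsilon_WT/\delta$. The regret is therefore at most $2\Gamma\epsilon_WT/\delta$.

(b) We construct finitely supported distributions over admissible instances and bound the mean regret of every deterministic controller. Conditioning on the random seed extends each bound to randomized controllers.

\emph{The system.} Use basis vectors $\mathbf e_0,\dots,\mathbf e_{W+3N}$. Let $S\mathbf e_i=\mathbf e_{i+1}$ for $1\le i<W+3N$, and let $S$ send the other two basis vectors to zero. Set
\[
A=\rho S,\qquad B=N^{-1/2}(\mathbf e_1+\dots+\mathbf e_N),\qquad w_t=w\mathbf e_0 .
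\]
For $0\le k\le W+N$, the unit vector $\psi_k\doteq S^{N-1+k}B$ satisfies $\dtp{\psi_k}{S^{i-1}B}=(1-|i-N-k|/N)_+$. With $u_\tau=0$ for $\tau\le0$, it follows that
\begin{equation}\label{eq:read}
\dtp{\psi_k}{x_t}=\rho^kU_{t-k},\qquad U_\tau\doteq\sum_{|j|<N}\rho^{N-1+j}\Big(1-\frac{|j|}N\Big)u_{\tau-N-j}.
\end{equation}
Note that $U_\tau$ involves only actions before slot $\tau$. The two policies $M=\pm\kappa_M\mathbf e_0^\top$ play $\pm\kappa_Mw$ from slot $2$ on. For them, $U_\tau$ equals a constant $\pm\bar U$ for all $\tau>2N$. Since $\rho^j+\rho^{-j}\ge2$ and $\kappa_Mw=\rho\Gamma$,
\[
\bar U\ge\rho^{N-1}N\kappa_Mw\ge\Gamma/(8\delta).
\]

\emph{The linear costs and the oracle.} Fix an integer $n\in[N,T/20]$, an integer $\nu\ge-N$, and $\eta\in[0,1]$. Starting at slot $\lfloor T/4\rfloor+1$, place $J=\lfloor T/(4n)\rfloor\ge T/(5n)$ consecutive blocks of length $n$. Each block gets an independent uniform sign. Let $\varsigma_\tau$ be the sign of the block containing $\tau$, and zero outside the blocks. Thus $\varsigma_\tau\ne0$ implies $5n<\tau\le T/2$.

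Extend the profile by $\epsilon_k=0$ for $k<0$. Let $\mu_0=\epsilon_\nu$ and $\mu_k=\epsilon_{\nu+k}-\epsilon_{\nu+k-1}$ for $k\ge1$. These numbers are nonnegative, vanish for $k>W+N$ and for $k<-\nu$, and satisfy $\sum_k\mu_k\rho^k=\bar\epsilon_\nu$. The linear part of $c_t$ is
\[
\eta\sum_{k=0}^{W+N}\mu_k\varsigma_{t-k}\dtp{\psi_k}{x}.
\]
By \eqref{eq:read} and $T/2+W+N\le T$, its total over all slots is $\eta\bar\epsilon_\nu\sum_\tau\varsigma_\tau U_\tau$.

At slot $\sigma$, the oracle reports the true disturbances and the true costs, except that each $\varsigma_\tau$ with $\tau\ge\sigma+\nu$ is replaced by zero. Its gradient error for slot $t$ is at most $\sum_{k\le t-\sigma-\nu}\mu_k\le\epsilon_{t-\sigma}$, so the profile is met.

The costs observed before slot $\sigma$ also involve only signs with $\tau<\sigma+\nu$. Hence $u_\sigma$ is a function of those signs, and
\begin{equation}\label{eq:indep}
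\mathbb E[\varsigma_\tau U_{\tau'}]=0\qquad\text{whenever }\tau'\le\tau-n-\nu .
\end{equation}
By Khintchine's inequality, a sum of $J$ independent signs has mean absolute value at least $\sqrt{J/2}$. The better of the two fixed policies therefore has mean linear cost at most
\begin{equation}\label{eq:bench}
-\eta\bar\epsilon_\nu\bar Un\sqrt{J/2}\le-\frac{\eta\bar\epsilon_\nu\Gamma\sqrt{nT}}{26\,\delta}.
\end{equation}

\emph{First bound.} Take $n=N$, $\nu=-N$, $\eta=1$, and no other cost. By \eqref{eq:indep}, the controller's mean cost is zero. Since $\bar\epsilon_{-N}\ge\rho^{2N}\bar\epsilon_N\ge\bar\epsilon_N/64$, \eqref{eq:bench} gives
\begin{equation}\label{eq:lb1}
\mathbb E\cR_T\ge cP_N .
\end{equation}

\emph{Second bound.} Suppose $P_n,Q_n>0$. Take $\nu=n$ and $r=r_n$, and choose $\eta$ so that
\[
\zeta\doteq\eta\bar\epsilon_nn\delta=\min\{\bar\epsilon_nn\delta,\ 2^{-17}\omega(r)\}.
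\]
Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(y)=\frac{\omega(r)}{2r}\max\{-r,\min\{y,r\}\}$. For $t>3N$, add $\varphi(\dtp\psi x)$ to $c_t$ and to all its forecasts, where $\psi=(\rho^N\psi_0-\psi_N)/2$. The errors are unchanged. Assumption \ref{as:2} holds because $\|\psi\|\le1$ and
\[
|\varphi'(y)-\varphi'(y')|\le\omega(r)\min\{1,|y-y'|/r\}\le\omega(|y-y'|).
\]
By \eqref{eq:read}, $y_t\doteq\dtp\psi{x_t}=\rho^N(U_t-U_{t-N})/2$. So the two fixed policies pay no penalty, and by \eqref{eq:bench} the benchmark's mean cost is at most $-Tr\zeta/26$.

For the controller, $|U_t-U_{t-N}|\le16|y_t|$. Let $m=\lceil2n/N\rceil\le3n\delta$. By \eqref{eq:indep},
\[
\mathbb E\sum_\tau\varsigma_\tau U_\tau=\mathbb E\sum_\tau\varsigma_\tau(U_\tau-U_{\tau-mN})\ge-16m\,\mathbb E\sum_{t>3N}|y_t| .
\]
The inequality splits each difference into $m$ steps of length $N$. Their right endpoints exceed $\tau-2n>3N$, and each slot is used at most $m$ times. The controller's mean cost is thus at least
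\[
\mathbb E\sum_{t>3N}\big(\varphi(y_t)-48\zeta|y_t|\big)\ge-\frac{Tr(48\zeta)^2}{\omega(r)}\ge-\frac{Tr\zeta}{52}.
\]
We used $\min_y\{\varphi(y)-\beta|y|\}=-r\beta^2/\omega(r)$ for $0\le\beta\le\omega(r)/2$. Since $Tr\zeta=\min\{P_n,2^{-17}Q_n\}$, we get
\begin{equation}\label{eq:lb2}
\mathbb E\cR_T\ge Tr\zeta/52\ge c\min\{P_n,Q_n\}.
\end{equation}
If $P_n$ or $Q_n$ is zero, the zero instance gives $\mathbb E\cR_T\ge c\min\{P_n,Q_n\}$ trivially.

\emph{Choosing the block length.} If $P_N\ge Q_N$, then \eqref{eq:lb1} suffices. Otherwise, let $n$ be the largest integer in $[N,T/20]$ with $P_n<Q_n$. If $n<\lfloor T/20\rfloor$, apply \eqref{eq:lb2} at $n+1$, where the minimum is $Q_{n+1}\ge Q_n/2\ge(P_n+Q_n)/4$. If $n=\lfloor T/20\rfloor$, then $n\ge W$, and the minimum at $n$ is $P_n\ge\Gamma\epsilon_WT/(\sqrt{40}\,\delta)$. In every case the bound is at least $c\cR_T^\star$.
\end{proof}

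\subsection{The window can be chosen online}
The best window depends on the errors. It can be found at run time for an additive price that is independent of $T$ for a given largest window.

\begin{theorem}\label{thm:adapt}
In addition to Assumptions \ref{as:1} and \ref{as:2}, let all costs and cost forecasts be $l$-Lipschitz, and let $\|w_{t|\sigma}\|\le w$. Fix $\bar n\in\{N,2N,4N,\dots\}$. A controller that knows $T$, $l$ and $\omega$, but nothing about the errors, achieves
\[
\cR_T\le C\Big(\min_{N\le n\le\bar n}(P_n+Q_n)+\frac{l\Gamma\bar n}\delta\Big)
\]
simultaneously for all profiles that the instance meets.
\end{theorem}
\begin{proof}
Write $L_n=l\Gamma n/\delta$. The controller runs in phases with windows $\bar n,\bar n/2,\dots,N$. In a phase starting at $t_0$, it simulates a new copy of \texttt{OptAvg-C} from slot $1$, with zero costs before $t_0$ and zero cost forecasts issued before $t_0$. From $t_0$ on, it plays the parameters of this copy. It monitors the phase regret
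\[
\mathrm{Reg}(t_1)\doteq\max_{M\in\cM}\sum_{t=t_0}^{t_1}\big(c_t(z_t)-\bar c_t(M)\big).
\]

To bound this quantity, also set to zero the costs after $t_1$ and the cost forecasts issued after $t_1$. The copy's decisions up to $t_1$ do not change. An error at lead $k$ can increase only if exactly one of its issue time and its target slot lies in $[t_0,t_1]$. This happens for at most $2k$ slots, and the new error is then at most $l$. So $E_k$ grows by at most $2kl^2$. Since $\sum_kv_k\sqrt k\le Cn^{3/2}$, the bound \eqref{eq:main} grows by at most $CL_n$.

The actual and simulated trajectories differ by at most $2\Gamma\rho^{t-t_0}/\delta$ at slot $t\ge t_0$. This costs at most $2l\Gamma/\delta^2\le2L_n$ in total. Hence, for an absolute constant $C_1$,
\[
\mathrm{Reg}(t_1)\le C_1(P_n+Q_n+L_n).
\]

A phase with $n>N$ is stopped as soon as $\mathrm{Reg}(t_1)>C_1(2Q_n+L_n)$, which implies $P_n>Q_n$. One slot adds at most $2l\Gamma/\delta$, so each such phase has regret at most $C(Q_n+L_n)$. Let $m$ be the last window used. Summing over the phases with \eqref{eq:Qdouble} gives
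\[
\cR_T\le C(P_N+Q_m+L_{\bar n}).
\]
Now take any $n\in[N,\bar n]$, so that $P_N\le P_n$. If $n\le2m$, then $Q_m\le2Q_{2m}\le2Q_n$. If $n>2m$, the phase with window $2m$ was stopped, so $Q_m\le2Q_{2m}<2P_{2m}\le2P_n$.
\end{proof}

\section{Worked Examples}\label{sec:ex}
We evaluate the bounds with $\Gamma=1$. A \emph{uniform} oracle has $\epsilon_k=\epsilon>0$ for all $k$. A \emph{window} oracle has $\epsilon_k=0$ for $k<W$ and $\epsilon_k=l$ afterwards, with $2N\le W\le T/20$. For it, $\bar\epsilon_n=l\rho^{(W-n)_+}$. We take $T$ large enough that the first term in \eqref{eq:rate} is inactive.

\underline{\textit{Scenario (a): linear costs.}} Here $Q_n=0$ and the best window is $N$. The minimax regret is $\asymp\epsilon\delta^{-3/2}\sqrt T$ for the uniform oracle, where \eqref{eq:old} gives $\epsilon\delta^{-2}\sqrt T$. For the window oracle it is $\asymp l\rho^W\delta^{-3/2}\sqrt T$.

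\underline{\textit{Scenario (b): $L$-smooth costs.}} Here $Q_n=L/(\delta^4n)$. The choice $n=N$ needs no knowledge of $L$ or of the errors, and gives
\[
\cR_T\le C\Big(\delta^{-1/2}\sum_{k\ge0}\rho^k\sqrt{E_k}+L\delta^{-3}\Big).
\]
If the costs are also Lipschitz, exact forecasts of $\delta^{-1}\log T$ slots give regret bounded in $T$. The range from $\mathcal O(1)$ to $\mathcal O(\sqrt T)$ in \cite{mi} thus extends to smooth convex costs.

\underline{\textit{Scenario (c): Lipschitz costs.}} With $\omega\equiv2l$, we have $Q_n=2l\delta^{-2}\sqrt{T/n}$. For the uniform oracle with $\epsilon\le l$, the two terms balance at $n\asymp l/(\epsilon\delta)$, and
\[
\cR_T^\star\asymp\delta^{-3/2}\sqrt{l\epsilon T}.
\]
For the window oracle, the choice $n=\lfloor W/2\rfloor$ gives $P_n/Q_n\le n\delta\rho^n\le1$. Conversely, $P_n+Q_n\ge\min\{P_W,Q_W\}=Q_W$ for every $n$. Therefore
\[
\cR_T^\star\asymp l\delta^{-2}\sqrt{T/W}.
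\]
The hard costs are $2l$-Lipschitz. The construction with $n=W$ uses only $\psi_0$ and $\psi_N$, so one system of dimension $3N+1$ serves for all $W$ and $T$. At the logarithmic horizon of \cite{mi}, exact forecasts of both costs and disturbances thus leave regret $\Omega(\sqrt{T/\log T})$. The extension to general convex costs mentioned there cannot give constant regret from exact forecasts of the cost functions.

\section{Conclusion}
The minimax regret of optimistic NSC is set by a balance between forecast error and cost curvature, and averaging optimistic plans attains it. The lower bound is a worst case over systems, and we have not optimized the absolute constants. It remains open whether the additive term in Theorem \ref{thm:adapt} can be removed, and what the corresponding formula is for dynamic regret.

\end{document}
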